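# Piecewise Affine Lagrange Multipliers for Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a quadratic function be bounded below on a nonempty polyhedron given by $m$ inequalities in $n$ variables. We show that its exact minimum is certified by finitely many affine Lagrange multipliers, each serving the part of the polyhedron on which it is nonnegative. At most $2^{m+1}$ are needed, and at most $O(m^{\lfloor n/2\rfloor})$ for fixed $n$. The second bound has the best possible order, and the first is best possible up to a constant factor in the exponent, even for Hessians of rank one.

## 1. Introduction

Consider the program

$$\text{minimize } f(x)=\tfrac12x^TDx+c^Tx\quad\text{over}\quad P=\{x\in R^n: Ax\le b\},\tag{1}$$

where $D$ is symmetric, $A$ has $m$ rows and $P\ne\emptyset$. Perold [15], following Eaves [9], gives a finite recursion that returns a global minimizer or a halfline in $P$ on which $f$ is unbounded below.

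A halfline is its own proof, but a minimizer is not. In the convex case the missing proof is a Lagrange multiplier. Perold's recursion ends in convex programs on faces of $P$, but their multipliers say nothing about points off those faces. We ask whether the convex faces carry multipliers that together account for all of $P$, and how many are needed.

Put $s_0(x)=1$ and $s_i(x)=b_i-A_{i.}x$. A *multiplier at level* $\rho$ is an affine map $\lambda:R^n\to R^{m+1}$ such that

$$f(x)-\rho=q(x)+\sum_{i=0}^m\lambda_i(x)s_i(x)\qquad\text{for all }x\in P,\tag{2}$$

where $q$ is a sum of squares of affine functions. Its *piece* is the polyhedron $\{x\in P:\lambda(x)\ge0\}$. Clearly $f\ge\rho$ on the piece.

**1.1 Theorem:** *We have $f\ge\rho$ on $P$ iff $P$ is covered by the pieces of finitely many multipliers at level $\rho$. In that case $2^{m+1}$ multipliers suffice, and if $n\le m$ so do $2^{n+2}\binom m{\lfloor n/2\rfloor}$. If the data and $\rho$ are rational, each $\lambda$ and $q$ can be taken rational.*

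Here $\rho$ may be the exact minimum, and $P$ may be unbounded or degenerate. Thus every program (1) has either a halfline as above or a finite family of multipliers with no duality gap.

For the lower bound we allow much more than (2). An *identity of degree $d$ on a set $X$* expresses the polynomial $f-\rho$ as a sum of terms $p^2g_1\cdots g_r$, with $r\ge0$, each of degree at most $d$. Here $p$ is a polynomial and the $g_j$ are any affine functions nonnegative on $X$.

**1.2 Theorem:** *Let $d\ge2$, $n\ge2$ and $m\ge4n$. There is a program (1), with $\operatorname{rank}D=1$, $P$ full-dimensional and minimum $\rho=0$, such that every cover of $P$ by sets having identities of degree $d$ has at least*

$$\left(\frac m{8d^2n}\right)^{\lfloor n/2\rfloor}$$

*members. If instead $m\ge16d^2+3$ is given and $n$ may be chosen, there is such a program requiring $2^{\lfloor m/(16d^2+3)\rfloor}$ members.*

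For $m\ge4n$, the worst-case number of multipliers is therefore $(m/n)^{\lfloor n/2\rfloor}$ up to a factor $2^{O(n)}$. Raising the degree to any fixed value does not change this.

The closest earlier work concerns copositive matrices. These are sums of a positive semidefinite and a nonnegative matrix up to order four [7], but not in general beyond [11]. Bundfuss and Dür [5], and Sponsel, Bundfuss and Dür [17], therefore subdivide the simplex and test the parts separately. Ahmadi, Dash, Hua and Stellato [1] develop a general theory of certificates with one low-degree identity for each region. To our knowledge, the completeness results for these methods assume strict positivity and do not bound the number of regions independently of the data. Theorem 1.1 removes both limitations for quadratic programs, using polyhedra in place of simplices. Section 6 gives the consequences for copositive matrices.

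Other finite methods certify optimality differently. Burer and Vandenbussche [6] branch on the Kuhn-Tucker conditions, discarding points that violate them. Dickinson [8] certifies copositivity by a finite list of vectors and an induction over faces. Positive definite pivots, which we also use, appear in Bomze's copositivity test [4].

Our results concern existence and number. The pieces may overlap, and we do not claim that a cover can be found or checked in polynomial time.

## 2. Notation

For a matrix $G$, let $G_{i.}$ be row $i$ and $G_{\beta.}$ the submatrix with rows indexed by $\beta$. Put

$$K(G)=\{y:Gy\ge0\},\qquad L_\beta=\{y:G_{\beta.}y=0\},\qquad \Gamma_\beta=\{G_{\beta.}^T\lambda:\lambda\ge0\}.$$

Write $\Gamma$ for $\Gamma_\beta$ when $\beta$ contains all rows. By Farkas' lemma, $\Gamma$ is the dual cone of $K(G)$.

A family $\mathcal M$ of sets of rows is *covering* if each member is linearly independent, $\mathcal M$ is closed under taking subsets, and $\Gamma=\bigcup_{\beta\in\mathcal M}\Gamma_\beta$.

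For symmetric $C$ we write $Q(y)=y^TCy$. The symbol ∎ ends a proof.

## 3. Preliminary Results

We quote two classical theorems.

**3.1 Lemma** (Frank and Wolfe [10]): *A quadratic function bounded below on a nonempty polyhedron has a minimizer there.*

**3.2 Lemma** (McMullen [13]): *A polytope of dimension $r\ge1$ with at most $\mu$ facets has at most $2\binom{\mu-\lceil r/2\rceil}{\lfloor r/2\rfloor}$ vertices.*

The next two lemmas deal with degeneracy and with lines in the constraint set.

**3.3 Lemma:** *Let $G\in R^{\mu\times\nu}$ have full column rank, with $K(G)\ne\{0\}$.*

*(i) $G$ has a covering family with at most $2^\mu$ members.*

*(ii) Append to $G$ the sum $h^T$ of its rows. The new matrix has a covering family with at most $2^\nu v$ members, where $v$ is the number of vertices of some $(\nu-1)$-polytope with at most $\mu$ facets.*

**Proof:** For (i), take all independent sets and apply Carathéodory's theorem.

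For (ii), note that $h^Ty>0$ for nonzero $y\in K(G)$. Hence, for a positive vector $\varepsilon$,

$$\Pi_\varepsilon=\{y:h^Ty=1,\ Gy\ge-\varepsilon\}$$

is a $(\nu-1)$-polytope. Take $\varepsilon$ generic, so that the set $\beta$ of rows tight at any vertex forms a basis together with $h$. Take it also so small that, for each such $\beta$, the solution $y^\beta$ of $G_{\beta.}y=0$, $h^Ty=1$ lies in $K(G)$.

Given $g\in\Gamma$, choose a vertex minimizing $g^Ty$ over $\Pi_\varepsilon$. Optimality gives $g=G_{\beta.}^T\lambda+\theta h$ with $\lambda\ge0$. Moreover $\theta=g^Ty^\beta\ge0$. So the sets $\beta\cup\{h\}$ and their subsets form a covering family. ∎

**3.4 Lemma:** *Let $Q\ge0$ on $K=K(G)$, and put $U=\operatorname{span}K$ and $W=\ker G$. Then $U=W\oplus V$ for a subspace $V$ with $w^TCv=0$ for all $w\in W$, $v\in V$.*

**Proof:** Since $W\subseteq K$, the form $Q$ is positive semidefinite on $W$. Its zeros in $W$ form a subspace $W_0$. For $w\in W_0$ and $y\in K$ we have

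$$0\le Q(y+\theta w)=Q(y)+2\theta\,y^TCw\qquad\text{for all real }\theta.$$

Thus $W_0$ is $C$-orthogonal to $U$.

Write $W=W_0\oplus W_1$. As $Q$ is positive definite on $W_1$, we have $U=W_1\oplus U_1$, where $U_1$ is the $C$-orthogonal complement of $W_1$ in $U$. Now $W_0\subseteq U_1$, and any complement $V$ of $W_0$ in $U_1$ will do. ∎

## 4. The Construction

We prove Theorem 1.1. A cover by pieces gives $f\ge\rho$ at once, so suppose that $f\ge\rho$ on $P$.

**4.1: Passage to a cone.** For $y=(x,t)$ define $G$ and $C$ by

$$Gy=(t,\ tb-Ax),\qquad Q(y)=\tfrac12x^TDx+t\,c^Tx-\rho t^2.$$

Since $P\neq\emptyset$, the points with $t>0$ are dense in $K=K(G)$. Hence $Q\ge0$ on $K$.

It suffices to find linear maps $\lambda$ and positive semidefinite forms $q$ on $\operatorname{span}K$ with

$$Q(y)=q(y)+\lambda(y)^TGy,\tag{3}$$

such that each $y\in K$ has $\lambda(y)\ge0$ for one of the maps. Composing with a linear projection onto $\operatorname{span}K$ and setting $t=1$ then gives (2).

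Write $y=w+v$ as in Lemma 3.4. Then $Gy=Gv$ and $Q(y)=Q(w)+Q(v)$, and $Q(w)$ can be absorbed into $q$. We may therefore work in $V$. After choosing a basis, $G$ is an $(m+1)\times\nu$ matrix of full column rank, with $\nu\le n+1$ and $K\ne\{0\}$.

Fix a covering family $\mathcal M$ from either part of Lemma 3.3. In case (ii), $G$ now includes the row $h^T$. This does not change $K$. A multiplier for that row can be removed at the end by adding it to each of the other components.

**4.2: The multiplier of a convex set of rows.** Call $\beta\in\mathcal M$ *convex* if $Q$ is positive definite on $L_\beta$. This includes the case $L_\beta=\{0\}$.

For convex $\beta$ and any $y\in R^\nu$, let $u^\beta(y)$ be the unique minimizer of $Q(y+u)$ over $u\in L_\beta$. It is the unique $u\in L_\beta$ with $C(y+u)$ orthogonal to $L_\beta$, and it is linear in $y$. The rows in $\beta$ are independent, so there is a unique vector $\lambda^\beta(y)$, zero outside $\beta$, with

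$$C\big(y+u^\beta(y)\big)=G^T\lambda^\beta(y).\tag{4}$$

It too is linear in $y$.

Put $u=u^\beta(y)$ and $z=y+u$. From $u^TCz=0$ we get $Q(y)=Q(u)+Q(z)$ and $Q(z)=y^TCz$. Therefore

$$Q(y)=Q\big(u^\beta(y)\big)+\lambda^\beta(y)^TGy.\tag{5}$$

The first term is a positive semidefinite form in $y$, so (5) is an identity of type (3).

**4.3: The face belonging to a point.** Fix $y\in K$. The face that will serve $y$ need not contain it. We find that face from the auxiliary program

$$\text{minimize } Q(y+u)\quad\text{over}\quad u\in K.\tag{6}$$

Since $y+K\subseteq K$, the minimand is nonnegative, and Lemma 3.1 gives a minimizer. Choose a minimizer $u$ for which $\gamma=\{i:G_{i.}u=0\}$ is maximal, and put $z=y+u$.

A neighborhood of $u$ in $L_\gamma$ is feasible. Hence $Cz$ is orthogonal to $L_\gamma$, and $Q$ is positive semidefinite on $L_\gamma$.

Suppose that $Q(v)=0$ for some nonzero $v\in L_\gamma$. Then the minimand is constant on the line $u+\theta v$. Since $Gv\ne0$, moving along this line in one of its two directions reaches a feasible point at which a further constraint is tight. This contradicts the choice of $u$. Thus $Q$ is positive definite on $L_\gamma$.

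**4.4: The pieces cover.** Every $w\in K$ is a feasible direction at $u$ in (6). So $w^TCz\ge0$ for all $w\in K$, that is, $Cz\in\Gamma$. Also $u^TCz=0$.

If $g=G^T\lambda$ with $\lambda\ge0$ and $g^Tu=0$, then $\lambda^TGu=0$, and $\lambda$ vanishes outside $\gamma$. This has two consequences. First, $Cz\in\Gamma_\gamma$. Second, since $\mathcal M$ is covering,

$$\Gamma_\gamma=\bigcup\{\Gamma_\beta:\beta\in\mathcal M,\ \beta\subseteq\gamma\}.$$

The cones in this union with $|\beta|<\operatorname{rank}G_{\gamma.}$ lie in finitely many proper subspaces of $\operatorname{span}\Gamma_\gamma$. The remaining cones cover a dense subset of $\Gamma_\gamma$. Being closed and finite in number, they cover all of it.

We may thus choose $\beta\in\mathcal M$ with $L_\beta=L_\gamma$ and $Cz\in\Gamma_\beta$. By 4.3, $\beta$ is convex and $u=u^\beta(y)$. Uniqueness in (4) gives $\lambda^\beta(y)\ge0$, as required.

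**4.5: The count.** We have used at most $|\mathcal M|$ multipliers. Lemma 3.3(i) gives $|\mathcal M|\le2^{m+1}$. If $n\le m$, Lemmas 3.2 and 3.3(ii) give

$$|\mathcal M|\le2^\nu\cdot2\binom m{\lfloor(\nu-1)/2\rfloor}\le2^{n+2}\binom m{\lfloor n/2\rfloor},$$

the case $\nu=1$ being trivial.

For rational data and $\rho$, the subspaces in Lemma 3.4 can be chosen rational. The maps in 4.2 then solve rational linear systems. ∎

**4.6 Remark:** When $C$ is positive definite, $y=z-u$ is Moreau's decomposition [14] in the inner product given by $C$. In general, let $\psi(y)$ be the value of (6). It is nonnegative on $K$ and nondecreasing along directions in $K$. The difference

$$Q(y)-\psi(y)=\max_{u\in K}\,\{-2y^TCu-Q(u)\}$$

is nonnegative and convex. Where [15] splits the minimand into a convex and a concave part, (6) splits it into a convex and a nondecreasing part, both piecewise quadratic.

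## 5. The Lower Bound

We first show that one identity cannot serve many separated minimizers.

**5.1 Lemma:** *Suppose that $f-\rho$ has an identity of degree $d$ on $X\subseteq R^n$. Let $F\subseteq X$ be a finite set of zeros of $f-\rho$, with $(x-x')^TD(x-x')\ne0$ for distinct $x,x'\in F$. Then $|F|\le\binom{nd}n$.*

**Proof:** The terms of the identity are nonnegative on $X$, so each vanishes on $F$.

Fix $x\in F$. We claim that, for every affine subspace $L$ containing $x$, some polynomial of degree at most $(d-1)\dim L$ is nonzero at $x$ and zero on the rest of $F\cap L$. We use induction on $\dim L$. If $F\cap L=\{x\}$, take the constant $1$.

Otherwise choose another point $x'\in F\cap L$. On the line through $x$ and $x'$, the function $f-\rho$ is a nonzero quadratic with these two roots, so its root at $x$ is simple. Some term $p^2g_1\cdots g_r$ therefore has a simple root at $x$ on this line. Write that term as $gh$, where $g$ is its one affine factor vanishing at $x$. Then $g(x')\neq0$, $h(x)\ne0$ and $\deg h\le d-1$.

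The polynomial $h$ vanishes at every point of $F$ at which $g\ne0$. The subspace $L\cap\{g=0\}$ contains $x$ but not $x'$. Multiplying $h$ by the polynomial given by induction for this subspace proves the claim.

With $L=R^n$ we obtain $|F|$ linearly independent polynomials of degree at most $n(d-1)$. The space of all such polynomials has dimension $\binom{nd}n$. ∎

**5.2: The programs.** We use a folding construction of the kind found in deformed products [2] and sawtooth relaxations [3]. Fix $k\ge1$ and $N\ge2$. The variables are $\xi_j,\eta_j$ for $1\le j\le k$, and $\xi_0=\frac12$, $\eta_0=\frac14$ are constants. Let $\pi_i\in\{0,1\}$ be the parity of $i$.

Minimize $f=\eta_k-\xi_k^2$ subject to $0\le\xi_j\le1$ and

$$s_{ji}:=N^2\eta_j-2iN\xi_j+i^2-\eta_{j-1}+2\pi_i\xi_{j-1}-\pi_i\ \ge\ 0\qquad(1\le j\le k,\ 0\le i\le N).$$

There are $2k$ variables and $k(N+3)$ constraints, and $D$ has rank one. Taking $0<\xi_j<1$ and $\eta_1,\eta_2,\dots$ successively large gives an interior point.

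With $\delta_j=\eta_j-\xi_j^2$ we have

$$s_{ji}=N^2\delta_j-\delta_{j-1}+(N\xi_j-i)^2-(\xi_{j-1}-\pi_i)^2.\tag{7}$$

Let $T:[0,1]\to[0,1]$ interpolate the values $T(i/N)=\pi_i$ linearly. If $N\xi_j=i+\theta$ with $0\le i<N$ and $0\le\theta\le1$, then (7) gives

$$N^2\delta_j=\delta_{j-1}+\big(\xi_{j-1}-T(\xi_j)\big)^2+(1-\theta)s_{ji}+\theta s_{j,i+1}.$$

Since $\delta_0=0$, it follows that $f=\delta_k\ge0$ at every feasible point.

Now consider the points with $T(\xi_j)=\xi_{j-1}$ and $\eta_j=\xi_j^2$ for all $j$. They have $f=0$. They are feasible by (7), because $T$ has Lipschitz constant $N$ and so $|T(\xi_j)-\pi_i|\le|N\xi_j-i|$.

Each number in $(0,1)$ has $N$ preimages under $T$, all in $(0,1)$. Hence there are $N^k$ such points. Each is determined by its coordinate $\xi_k$, so any two satisfy the hypothesis of Lemma 5.1.

**5.3: Proof of Theorem 1.2.** We have $\binom{2kd}{2k}\le(ed)^{2k}\le(8d^2)^k$. By Lemma 5.1, a cover for the program in 5.2 has at least $(N/(8d^2))^k$ members.

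For the first assertion take $k=\lfloor n/2\rfloor$ and $N=\lfloor m/k\rfloor-3$. Since $m\ge8k$, we have $N\ge m/(2k)\ge m/n$. Repeat constraints to obtain exactly $m$. If $n$ is odd, add an unused variable; setting it to zero in a cover gives a cover for the original program.

For the second assertion take $N=16d^2$ and $k=\lfloor m/(N+3)\rfloor$. ∎

## 6. The Copositive Case

Let $C$ be symmetric of order $n$. For complementary index sets $\alpha,\beta$ with $C_{\alpha\alpha}$ positive definite, put

$$C/\alpha=C_{\beta\beta}-C_{\beta\alpha}C_{\alpha\alpha}^{-1}C_{\alpha\beta}.$$

Either set may be empty.

**6.1 Corollary:** *$C$ is copositive iff for every $y\ge0$ there is an $\alpha$ with $C_{\alpha\alpha}$ positive definite and $(C/\alpha)y_\beta\ge0$. If $C$ is copositive, then $R^n_+$ is a union of at most $3^n$ cones, each given by $2n$ linear inequalities, such that $y^TCy'\ge0$ whenever $y,y'$ lie in the same cone.*

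**Proof:** If $C$ is copositive, apply 4.2–4.4 with $G=I$. Then $L_\beta$ is the coordinate subspace of $\alpha$, and the components of $\lambda^\beta(y)$ in $\beta$ are $(C/\alpha)y_\beta$. This gives the stated condition.

Put $\ell(y)=C_{\alpha\alpha}^{-1/2}(Cy)_\alpha$. Then

$$y^TCy'=\ell(y)^T\ell(y')+y_\beta^T(C/\alpha)y'_\beta.$$

Taking $y'=y$ proves the converse. For the last assertion, divide the cone $\{y\ge0:(C/\alpha)y_\beta\ge0\}$ according to the closed orthant containing $\ell(y)$. Both terms above are nonnegative on each part. There are at most $\sum_\alpha2^{|\alpha|}\le3^n$ parts. ∎

The test in [5] asks for the same property on simplicial cones. For these no singly exponential bound is possible. The proof uses the classical volume bound for covering a cube by simplices (see [16]).

**6.2 Proposition:** *There is a copositive $C$ of order $2k+1$ such that, if the orthant is a union of simplicial cones on each of which $y^TCy'\ge0$ for all $y,y'$, then there are at least $k!/k^{k/2}\ge(\sqrt k/e)^k$ cones.*

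**Proof:** Take $Q(y)=\sum_{i=1}^k(y_i+y_{k+i}-y_0)^2$. Its nonnegative zeros form the cone over the unit $k$-cube.

Write a zero as $\sum_j\theta_jv_j$ in the generators of one of the cones. All terms of $\sum_{i,j}\theta_i\theta_jv_i^TCv_j=0$ are nonnegative, so every $v_j$ with $\theta_j>0$ is itself a zero. Each cone therefore meets the cube in a simplex or not at all. By Hadamard's inequality, a simplex in the cube has volume at most $k^{k/2}/k!$. ∎

Finally, exponentially many pieces can be necessary even when the minimum on the standard simplex is at least a constant times $1/n$. Let $H$ be the Horn matrix of order five, with $H_{ij}=-1$ if $i-j\equiv\pm1\pmod5$ and $H_{ij}=1$ otherwise. It is copositive [11]. Let $J$ denote a matrix of ones.

**6.3 Proposition:** *Let $C=H\oplus\dots\oplus H+J/(22k)$, with $k$ blocks. Suppose that $R^{5k}_+$ is covered by sets $X$, each having a positive semidefinite matrix $S$ with $y^TCy'\ge y^TSy'$ for all $y,y'\in X$. Then there are at least $\frac17e^{k/7744}$ sets.*

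The hypothesis holds for the pieces of (3). It also holds for simplicial cones that pass the "semidefinite plus nonnegative" test of [1,17].

**Proof:** Let $B$ be the matrix of order five with diagonal entries $1/11$, entries $3/55$ where $H_{ij}=-1$, and zeros elsewhere. Its row sums are $1/5$. It is positive definite, its least eigenvalue being $(1+\frac65\cos\frac{4\pi}5)/11$. Also $\sum_{i,j} B_{ij}H_{ij}=-1/11$.

Draw $k$ independent pairs $(\omega_j,\omega_j')$ with distribution $B$. Let $y_\omega$ be the vector whose $j$th block is the unit vector with index $\omega_j$, and put

$$Z=y_\omega^TCy_{\omega'}=\sum_jH_{\omega_j\omega_j'}+\frac k{22}.$$

Then $EZ=-k/22$ and $Z\le46k/44$. Hoeffding's inequality [12] gives $\Pr(Z>-k/44)\le e^{-k/3872}$.

Let $X$ contain a fraction $\tau$ of the $5^k$ points $y_\omega$, and let $\mathcal E$ be the event that $y_\omega,y_{\omega'}\in X$. The Cauchy-Schwarz inequality for the form $B^{\otimes k}$ gives $\Pr(\mathcal E)\ge\tau^2$. Since two positive semidefinite matrices have nonnegative inner product,

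$$0\le E\big[1_{\mathcal E}\,y_\omega^TSy_{\omega'}\big]\le E[1_{\mathcal E}Z]\le-\frac k{44}\tau^2+\frac{47k}{44}e^{-k/3872}.$$

Hence $\tau\le7e^{-k/7744}$ for every set in the cover. ∎

## References

[1] A.A. Ahmadi, S. Dash, Y. Hua and B. Stellato, "Disjunctive Sum of Squares", arXiv:2605.28674 (2026).

[2] N. Amenta and G.M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes", Contemporary Mathematics 223 (1999), 57-90.

[3] B. Beach, R. Hildebrand and J. Huchette, "Compact Mixed-Integer Programming Formulations in Quadratic Optimization", Journal of Global Optimization 84 (2022), 869-912.

[4] I.M. Bomze, "Block Pivoting and Shortcut Strategies for Detecting Copositivity", Linear Algebra and its Applications 248 (1996), 161-184.

[5] S. Bundfuss and M. Dür, "Algorithmic Copositivity Detection by Simplicial Partition", Linear Algebra and its Applications 428 (2008), 1511-1523.

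[6] S. Burer and D. Vandenbussche, "A Finite Branch-and-Bound Algorithm for Nonconvex Quadratic Programming via Semidefinite Relaxations", Mathematical Programming 113 (2008), 259-282.

[7] P.H. Diananda, "On Non-negative Forms in Real Variables Some or All of Which Are Non-negative", Proceedings of the Cambridge Philosophical Society 58 (1962), 17-25.

[8] P.J.C. Dickinson, "A New Certificate for Copositivity", Linear Algebra and its Applications 569 (2019), 15-37.

[9] B.C. Eaves, "A Finite Procedure for Determining if a Quadratic Form is Bounded Below on a Closed Polyhedral Convex Set", Mathematical Programming 14 (1978), 122-124.

[10] M. Frank and P. Wolfe, "An Algorithm for Quadratic Programming", Naval Research Logistics Quarterly 3 (1956), 95-110.

[11] M. Hall and M. Newman, "Copositive and Completely Positive Quadratic Forms", Proceedings of the Cambridge Philosophical Society 59 (1963), 329-339.

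[12] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables", Journal of the American Statistical Association 58 (1963), 13-30.

[13] P. McMullen, "The Maximum Numbers of Faces of a Convex Polytope", Mathematika 17 (1970), 179-184.

[14] J.J. Moreau, "Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires", Comptes Rendus de l'Académie des Sciences 255 (1962), 238-240.

[15] A.F. Perold, "An Alternative Method for a Global Analysis of Quadratic Programs in a Finite Number of Steps", Department of Operations Research, Stanford University, Technical Report SOL 77-30, November 1977.

[16] W.D. Smith, "A Lower Bound for the Simplexity of the n-Cube via Hyperbolic Volumes", European Journal of Combinatorics 21 (2000), 131-137.

[17] J. Sponsel, S. Bundfuss and M. Dür, "An Improved Algorithm to Test Copositivity", Journal of Global Optimization 52 (2012), 537-551.
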